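# Locality of constraint-preserving mixers for systems of sequential linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldstein-Gelb and Lotshaw showed that operators on at most three qubits connect all solutions of a linear constraint with coefficients $1,1,2,\dots,k$, however large $k$ is. We ask which property of these coefficients keeps the mixer local, and for how many simultaneous constraints it does so. One candidate is that the coefficients are closed under decrease. For two constraints this suffices: we construct a mixing family of $N-2$ merge operators on at most three of the $N$ qubits, and no smaller family of exchange operators works. For three constraints it fails, and terms on more than $N/7$ qubits can be necessary. The other candidate is that the coefficients are, up to sign, the nonzero lattice points of a symmetric convex body. We prove that this gives a locality bound for every number $t$ of constraints, independent of $N$ and of the size of the coefficients. We determine the best such bound to be $t^{2t}$, up to a factor exponential in $t$.

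## I. Introduction

The quantum alternating operator ansatz (QAOA$^+$) treats a constrained optimization problem by evolving a state inside the subspace of feasible solutions [2]. It converges to the optimum at large depth if its mixer connects all feasible bitstrings and a few further conditions hold [3]. The $XY$ mixer does this for a Hamming weight constraint [4], but finding a mixer for general linear constraints is NP-hard [5].

Goldstein-Gelb and Lotshaw [1] treated one constraint whose coefficients contain $1,1,2,\dots,k$, using $N-1$ operators on two or three qubits. They left several constraints as an open problem. Binkowski and Flannigan [6] have since obtained polynomially many block exchanges for a fixed number of constraints with polynomially bounded coefficients. In that generality the number of qubits in an exchange cannot be bounded by a constant.

The same connectivity problem arises in statistics in the study of Markov bases [7]. For $t$ constraints with coefficients of absolute value at most $k$, moves on $(2tk+1)^t$ variables always suffice [8], a bound that grows with $k$. Bounds independent of $k$ are known for special systems. Four variables suffice when the coefficient vectors are $(1,j)$ with $j$ running over an interval [9], or $(1,j,l)$ with $(j,l)$ running over a rectangle [10]. Ryser's theorem on tournaments says that three suffice for the vectors $e_i-e_j$ [11].

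These results do not identify why the locality in Ref. [1] is independent of $k$. The set $\{1,\dots,k\}$ is closed under decrease, and $\{-k,\dots,k\}$ is the set of lattice points in a symmetric convex body. The two descriptions agree for one constraint and differ for several. We determine how far each one extends.

Closure under decrease extends to exactly two constraints, where we obtain a full analogue of the minimal mixing family of Ref. [1] (Theorems III.2 and III.3). Convexity extends to any number $t$ of constraints, with worst-case locality $(\Theta(t))^{2t}$ (Theorem III.4). One of our examples also disproves, for four covariates, a conjecture of Hara, Takemura and Yoshida [10].

## II. Quantum optimization with several linear constraints

This section fixes notation, states the results we take from Refs. [1,3], and defines the two classes of constraints.

### A. Exchange operators and locality

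A system of $t$ constraints on $N$ bits is a list of nonzero *columns* $s_1,\dots,s_N\in\mathbb Z^t$. For a right-hand side $b\in\mathbb Z^t$, the feasible set is
$$V^{(b)}=\Big\{z\in\{0,1\}^N:\ \sum_i s_iz_i=b\Big\}.$$
Let $I$ and $J$ be disjoint sets of variables, not both empty, with $\sum_{i\in I}s_i=\sum_{j\in J}s_j$. The *exchange operator*
$$M_{I,J}=|0_I1_J\rangle\langle 1_I0_J|+|1_I0_J\rangle\langle 0_I1_J|$$
acts on $|I|+|J|$ qubits. For $|J|=1$ it is a *merge operator* of Ref. [1].

A family of Hamiltonians is a *mixing family* for $b$ if three conditions hold [1,3]. Each member preserves the span of $V^{(b)}$. Each has nonpositive matrix elements on that span. The graph on $V^{(b)}$ defined by the nonzero matrix elements is connected. Operators $-M_{I,J}$ always meet the first two conditions, so only connectivity needs proof.

**Definition II.1** (Locality). The *locality* of a system is the least $\ell$ such that the exchange operators on at most $\ell$ qubits connect $V^{(b)}$ for every $b$.

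Lower bounds on locality apply to all mixers. A term on $\ell$ qubits can only join bitstrings that differ in at most $\ell$ places, and any two such feasible bitstrings are joined by an exchange operator on at most $\ell$ qubits.

### B. One constraint and the convergence guarantee

A list of positive integers with maximum $k$ is *sequential* if it contains $1$ at least twice and each of $2,\dots,k$ at least once. Write $[\kappa,l]$ for the $l$th variable with coefficient $\kappa$. The minimal family $\mathcal F_{\min}$ consists of the negatives of

- the swaps $M_{[\kappa,l],[\kappa,l+1]}$,
- the merge $M_{\{[1,1],[1,2]\},[2,1]}$, if $k\ge2$,
- the merges $M_{\{[1,1],[\kappa,1]\},[\kappa+1,1]}$ for $2\le\kappa<k$.

**Theorem II.2** (Ref. [1], Theorem III.1). *For a sequential list of length $N$, the $N-1$ operators in $\mathcal F_{\min}$ form a mixing family for every $b$.*

Given any mixing family and one feasible bitstring, the three-Hamiltonian ansatz of Ref. [1] has angles for which the probability of an optimal solution tends to one with the number of layers [1,3]. We call this the *convergence guarantee*.

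### C. Sequential systems and convex systems

A nonzero integer vector is *primitive* if its entries have no common factor.

**Definition II.3** (Sequential system). A system is *sequential* if its columns lie in $\mathbb N^t$, every nonzero $v\in\mathbb N^t$ that is entrywise at most some column is itself a column, and every primitive column occurs at least twice. We assume that no row is zero.

**Definition II.4** (Convex system). A system is *convex* if there is a convex body $K=-K$ in $\mathbb R^t$ such that
$$\{\pm s_1,\dots,\pm s_N\}=(K\cap\mathbb Z^t)\setminus\{0\}.$$
Each column may occur any positive number of times.

A sequential list is an example of both. The signs in a convex system are inessential. Complementing a variable negates its column, so we can make every column lexicographically positive. Adding large multiples of earlier rows to later rows then makes all coefficients nonnegative. Neither step affects convexity or locality.

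## III. Local mixing families for systems of constraints

### A. Mixing operators for two constraints

A *Farey list* is obtained from the list $(1,0),(0,1)$ by repeatedly inserting the sum $v=v'+v''$ between two adjacent entries. We call $v'$ and $v''$ the *parents* of $v$. The list stays ordered by slope, and adjacent entries have determinant one. In particular, all entries are primitive.

**Definition III.1** (Farey system). A system of two constraints is a *Farey system* if its columns are positive integer multiples of the entries of a Farey list, and for each entry $v$ the integers $\kappa$ with $s_i=\kappa v$ form a sequential list.

Every sequential system with $t=2$ is a Farey system. By the Stern–Brocot construction [12], each primitive vector with positive entries arises from a unique pair of parents, and these are entrywise at most the vector itself. The directions of a sequential system are therefore closed under taking parents, so they form a Farey list.

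Farey systems are more general. For instance, the directions $(1,1),(2,1),(3,2),(5,3),\dots$ give coefficients exponentially large in $N$.

For each direction $v$, take the family $\mathcal F_{\min}$ on the variables with that direction, and let $i(v)$ be the variable labeled $[1,1]$ there. For each direction $v$ with parents $v',v''$, add the single operator
$$-M_{\{i(v'),\,i(v'')\},\,i(v)}. \tag{1}$$
Call the result $\mathcal F^{(2)}_{\min}$. With $n$ directions, it has $(N-n)+(n-2)=N-2$ members.

**Theorem III.2.** *For every Farey system, and hence for every sequential system of two constraints, $\mathcal F^{(2)}_{\min}$ is a mixing family for every $b$. Every family of exchange operators that connects $V^{(b)}$ for every $b$ has at least $N-2$ members.*

*Proof sketch.* Appendix A contains the full proof. By Theorem II.2, only the total carried by each direction matters. The attainable right-hand sides turn out to be all lattice points of a polygon. We remove the direction inserted last and use the edges of this polygon to show that the operator (1) joins consecutive values of its total.

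Some repetition of columns is needed even within one direction. For the coefficients $1,2,3,4$ and $b=5$, the two solutions differ in all four bits.

### B. Three or more sequential constraints

The next theorem shows that no analogue exists for three constraints. For four constraints the locality is unbounded even when every combination of the coefficients $0,\dots,k$ is present.

**Theorem III.3.**

*(a) For every $m\ge3$, there is a sequential system of three constraints on $N=14m-7$ variables with locality at least $2m>N/7$.*

*(b) For every $k\ge5$, there is a sequential system of four constraints whose set of columns is $\{0,\dots,k\}^4\setminus\{0\}$ and whose locality is at least $2k-1$.*

*Proof sketch.* A suitable right-hand side fixes every variable whose column lies outside a given hyperplane. We choose a hyperplane whose columns satisfy only one long relation. Appendix B gives the details.

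### C. Convex systems

Let $\mu(t)$ be the supremum of the locality over all convex systems of $t$ constraints. The body $K$, the multiplicities and $N$ are unrestricted. Put
$$q=(4t+1)^t,\qquad R=(2t+2)^3q.$$

**Theorem III.4.** *For every $t\ge1$,*
$$\mu(t)\le 17\,qR\ln R. \tag{2}$$
*Any two feasible bitstrings at Hamming distance $h$ are joined by at most $\max(1,h-2)$ exchanges, each on at most $17\,qR\ln R$ qubits. For $t\ge11$,*
$$\mu(t)\ge\left(\frac{(t-2)!}{6\cdot2^{\,t-2}}\right)^2. \tag{3}$$
*Consequently*
$$\Big(\frac1{2e}-o(1)\Big)t\ \le\ \mu(t)^{1/(2t)}\ \le\ (4+o(1))\,t .$$

*Proof sketch.* Appendices C and D contain the full proofs. We split a long exchange into two shorter ones by borrowing a variable and then restoring it, as in Ryser's argument for tournaments [11]. The Steinitz lemma and the pigeonhole principle, used as in Refs. [8,14], give a part of the exchange whose sum is a column up to sign.

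The difficulty is that the variable with this column may already take part in the exchange. We show that if this always happens, the exchange contains many pairs of vectors with equal differences. A random coloring then produces a subsum that these pairs forbid.

This difficulty is real, and it accounts for the exponent $2t$. The lower bound repeats one relation many times inside another, with enough repetitions to use up every variable that could have been borrowed.

### D. Initial states and convergence

The convergence guarantee requires one feasible bitstring. For a Farey system, the proof of Lemma A.2 finds the total for each direction in polynomial time. The greedy algorithm of Ref. [1] then finds the bits.

For a convex system, all subset sums of the columns lie in $NK$. Measure distance in the norm with unit ball $K$. By comparing volumes, a subset of $NK$ with pairwise distances above $1$ has at most $(2N+1)^t$ points. Each lattice point has at most $2N+1$ lattice points within distance $1$. Hence $NK$ contains at most $(2N+1)^{t+1}$ lattice points, and dynamic programming finds a feasible bitstring in polynomial time for fixed $t$.

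Thus both Farey systems and convex systems with fixed $t$ have efficiently constructible QAOA$^+$ circuits with the convergence guarantee. Each mixing layer has polynomially many terms, and each term acts on a bounded number of qubits.

## IV. Case study

We illustrate Theorem III.2 with an instance that can be checked by hand. Take two variables for each of the columns $(1,0)$, $(0,1)$, $(1,1)$, $(2,1)$ and $(1,2)$, so that $N=10$. The family $\mathcal F^{(2)}_{\min}$ has five swaps and three merges,
$$\alpha:(1,0)+(0,1)\leftrightarrow(1,1),\qquad \beta:(1,0)+(1,1)\leftrightarrow(2,1),\qquad \gamma:(0,1)+(1,1)\leftrightarrow(1,2).$$
For $b=(3,3)$ there are 34 feasible bitstrings. They fall into seven classes according to how many variables of each column are set to one, with the columns in the order above.

| Class | Totals | Bitstrings | Adjacent classes |
|---|---|---|---|
| 1 | $(0,0,0,1,1)$ | 4 | 2 by $\gamma$, 3 by $\beta$ |
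| 2 | $(0,1,1,1,0)$ | 8 | 1 by $\gamma$, 4 by $\alpha$, 6 by $\beta$ |
| 3 | $(1,0,1,0,1)$ | 8 | 1 by $\beta$, 5 by $\alpha$, 6 by $\gamma$ |
| 4 | $(1,2,0,1,0)$ | 4 | 2 by $\alpha$, 7 by $\beta$ |
| 5 | $(2,1,0,0,1)$ | 4 | 3 by $\alpha$, 7 by $\gamma$ |
| 6 | $(1,1,2,0,0)$ | 4 | 2 by $\beta$, 3 by $\gamma$, 7 by $\alpha$ |
| 7 | $(2,2,1,0,0)$ | 2 | 4 by $\beta$, 5 by $\gamma$, 6 by $\alpha$ |

The swaps connect the bitstrings within each class, and the merges connect the classes.

## V. Conclusions

Sequential coefficients have two properties that give local mixers, and these separate when there are several constraints. Closure under decrease gives an optimal family of $N-2$ merges for two constraints and gives no constant bound for three. Symmetric convexity gives a bound for every $t$, and the worst case grows as $(\Theta(t))^{2t}$.

These results concern connectivity and imply no bound on the number of layers. The constant in (2) is far too large for hardware, so sharp values for small $t$ and particular bodies $K$ would be useful. We also leave open whether the locality is bounded for sequential systems with column set $\{0,\dots,k\}^3\setminus\{0\}$, the one case of full cubes between Theorems III.2 and III.3(b).

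## Appendix A: Proof of Theorem III.2

### 1. Reduction to totals

For a direction $v$, define the *total* $x_v$ and the *capacity* $c_v\ge2$ by
$$x_v=\sum_{i:\,s_i=\kappa_i v}\kappa_iz_i,\qquad c_v=\sum_{i:\,s_i=\kappa_iv}\kappa_i .$$
The constraints become
$$\sum_v x_vv=b,\qquad x_v\in\{0,\dots,c_v\}. \tag{A1}$$
By Theorem II.2, applied to each direction separately, any two bitstrings with the same totals are connected.

A *Farey move* raises $x_v$ by one and lowers $x_{v'}$ and $x_{v''}$ by one, or does the reverse. After $i(v)$ is deleted, the list for direction $v$ still contains every integer from $1$ to its maximum. Its subset sums therefore fill $\{0,\dots,c_v-1\}$. So every total $x_v<c_v$ can be realized with $z_{i(v)}=0$, and every total $x_v>0$ with $z_{i(v)}=1$.

It follows that each Farey move between solutions of (A1) is realized by the operator (1) on some pair of feasible bitstrings. Connectivity now follows from Lemma A.1 below.

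For optimality, associate with $M_{I,J}$ the vector $\mathbf 1_I-\mathbf 1_J\in\mathbb R^N$. Order the directions by time of insertion, and order the variables within each direction lexicographically by $[\kappa,l]$. The $N-2$ vectors of $\mathcal F^{(2)}_{\min}$ have distinct last nonzero positions, so they are linearly independent. Each is the difference of two elements of some $V^{(b)}$, and so lies in the span of the vectors of any connecting family. Such a family therefore has at least $N-2$ members. ∎

### 2. Connectivity of the totals

Both lemmas below use induction on the length of the Farey list, with the following notation. The last inserted entry is $v=v'+v''$, and
$$P=\sum_u[0,c_u]\,u,\qquad P'=\sum_{u\ne v}[0,c_u]\,u .$$
Define $P''$ like $P'$, but with $c_{v'}$ and $c_{v''}$ each lowered by one. Then
$$P'=P''+[0,1]v'+[0,1]v''. \tag{A2}$$

**Lemma A.1.** *If all capacities are at least $2$, Farey moves connect the solutions of (A1).*

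*Proof.* For the list $(1,0),(0,1)$ there is at most one solution. Otherwise, group the solutions by the value $\lambda=x_v$. Each group is connected by induction. By Lemma A.2, the group with value $\lambda\in\{0,\dots,c_v\}$ is nonempty exactly when $b-\lambda v\in P'$. The nonempty groups thus have consecutive values, and it suffices to join two groups $\lambda$ and $\lambda+1$.

Put $y=b-(\lambda+1)v$, so that $y$ and $y+v$ both lie in $P'$. We claim that $y\in P''$. All capacities in $P''$ are positive, so $P''$ is a two-dimensional polygon with edges parallel to the entries $u\neq v$. It is therefore cut out by the inequalities $\psi\le\max_{P''}\psi$ for the functionals $\psi=\pm\det(u,\cdot)$ with $u\ne v$.

No such $u$ lies strictly between $v'$ and $v''$. Hence $\psi(v')$ and $\psi(v'')$ do not have strictly opposite signs. Writing $a_+=\max(a,0)$, we obtain from (A2)
$$\max_{P'}\psi=\max_{P''}\psi+\psi(v')_++\psi(v'')_+=\max_{P''}\psi+\psi(v)_+ .$$
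We also have
$$\psi(y)+\psi(v)_+=\max\{\psi(y),\psi(y+v)\}\le\max_{P'}\psi .$$
Together these prove the claim.

By Lemma A.2, $y=\sum_{u\neq v}x_uu$ with admissible totals that satisfy $x_{v'}<c_{v'}$ and $x_{v''}<c_{v''}$. Adding $x_v=\lambda+1$ gives a solution of (A1), and one Farey move takes it to the group $\lambda$. ∎

**Lemma A.2.** *If all capacities are positive integers, every lattice point of $P$ equals $\sum_ux_uu$ for some integers $0\le x_u\le c_u$.*

*Proof.* This is clear for the list $(1,0),(0,1)$. Otherwise, let $y$ be a lattice point of $P$. The closed interval $L=\{\lambda:y-\lambda v\in P'\}$ meets $[0,c_v]$. If $L$ contains an integer, then it contains an integer in $[0,c_v]$, and induction finishes the proof.

Let $\phi=\det(v,\cdot)$, which takes the values $-1$ and $1$ on the two parents. Write $\phi(P'')=[a,a']$ with integers $a\le a'$. By (A2), $\phi(P')=[a-1,a'+1]$, and the integer $\phi(y)$ lies in this interval.

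If $a\le\phi(y)\le a'$, the line $y+\mathbb Rv$ contains a point $y''\in P''$. By (A2), both $y''$ and $y''+v$ lie in $P'$. So $L$ has length at least one and contains an integer.

Otherwise $\phi(y)$ is an extreme value of $\phi$ on $P'$, and the line contains a vertex of $P'$. This vertex is a lattice point and $v$ is primitive, so $L$ again contains an integer. ∎

## Appendix B: Proof of Theorem III.3

Let $\phi$ be a linear functional, let $b'$ satisfy $\phi(b')=0$, and take
$$b=b'+\sum_{i:\,\phi(s_i)>0}s_i .$$
Then $\phi(b)$ is the maximum of $\phi(\sum_is_iz_i)$ over all bitstrings. So every feasible bitstring has $z_i=1$ when $\phi(s_i)>0$ and $z_i=0$ when $\phi(s_i)<0$. The chosen columns in $\ker\phi$ must sum to $b'$.

### 1. Three constraints

Take as columns all nonzero vectors of $\mathbb N^3$ that are entrywise at most one of
$$g_1=(m,0,1),\qquad g_2=(0,m,1),\qquad g_3=(1,m-1,1).$$
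There are $6m-1$ of them. Use $m-1$ copies of $g_2$, $m$ copies of $g_3$, and two copies of every other column. The system is sequential, and $N=14m-7$.

For $\phi(x)=x_1+x_2-mx_3$, the columns in $\ker\phi$ are exactly $g_1,g_2,g_3$. Take $b'=mg_3$. The first and third coordinates show that the numbers of chosen copies of $g_1,g_2,g_3$ are $(0,0,m)$ or $(1,m-1,0)$. Both patterns occur, and bitstrings with different patterns differ in $2m$ places. ∎

### 2. Four constraints

Put $m=k-2\ge3$ and define the integer linear forms
$$y=x_4-x_1-x_2-x_3,\qquad h=x_2+x_3-my,\qquad \phi=x_1+x_2-(m+1)h .$$
Let $x\in\{0,\dots,m+2\}^4$ be nonzero with $\phi(x)=0$. From $(m+1)h=x_1+x_2$ we get $0\le h\le2$. Then $my=x_2+x_3-h\ge-2$ gives $y\ge0$. Moreover,
$$x_4=(m+1)h+x_3+y\le m+2 .$$

If $h=0$, then $x_1=x_2=0$, $x_3=my$ and $x_4=(m+1)y$, so $y=1$. Otherwise $h=1$ and $x_3+y\le1$. The columns in $\ker\phi$ are therefore
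$$g_1=(0,0,m,m+1),\qquad g_2=(m,1,0,m+1),$$
$$g_3=(m+1,0,1,m+2),\qquad g_4=(0,m+1,0,m+2).$$
The last three are linearly independent, so up to scaling the only relation is
$$g_1+(m+1)g_2=mg_3+g_4 .$$

Use $m+1$ copies of $g_2$, $m$ copies of $g_3$, and two copies of every other nonzero vector in the cube. For $b'=mg_3+g_4$, the numbers of chosen copies of $g_1,\dots,g_4$ are $(0,0,m,1)$ or $(1,m+1,0,0)$. Bitstrings with different patterns differ in $2m+3=2k-1$ places. ∎

Conjecture 1 of Ref. [10] asserts that moves on four variables connect the solutions when the columns are $(1,x)$, with $x$ running over a box and each column occurring at least once. In the example above, prepend an entry $1$ to each column, add two variables with column $(1,0,0,0,0)$, and prepend $m+2$ to $b'$. Both patterns remain feasible and no others arise. The conjecture is therefore false for four covariates.

## Appendix C: Proof of the upper bound in Theorem III.4

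Let $\|\cdot\|$ be the norm with unit ball $K$, and put $\mu=17\,qR\ln R$. For vectors $(d_i)_{i\in Z}$ and $Y\subseteq Z$, write $\sigma(Y)=\sum_{i\in Y}d_i$. We call $Z$ *minimal* if $\sigma(Z)=0$ and $\sigma(Y)\neq0$ for every nonempty proper subset $Y$.

We use two standard facts.

- **Steinitz lemma** [13]. Vectors of norm at most $1$ in $\mathbb R^t$ that sum to zero can be ordered so that all partial sums have norm at most $t$.
- **Packing bound.** A subset of $tK$ with pairwise distances above $1/2$ has at most $q$ points. Indeed, the balls of radius $1/4$ around its points are disjoint and lie in $(t+1/4)K$.

### 1. Shortening an exchange

Let $z\ne z'$ be feasible bitstrings that differ on a set $Z$ of size $h$. For every variable $i$ put $d_i=(1-2z_i)s_i$. Flipping a set $Y$ of bits in $z$ preserves feasibility exactly when $\sigma(Y)=0$. In particular, $\sigma(Z)=0$.

We show by induction on $h$ that $\max(1,h-2)$ exchanges on at most $\mu$ qubits suffice. If $h\le\mu$, a single exchange does.

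Suppose $h>\mu$ and $Z$ is not minimal. Flip a nonempty proper zero-sum subset first. This leaves two problems with distances $h_1,h_2\ge2$ and $h_1+h_2=h$. They need at most $(h_1-1)+(h_2-1)=h-2$ exchanges.

Suppose $h>\mu$ and $Z$ is minimal. Lemma C.1 gives $Y\subset Z$ such that $\sigma(Y)$ is a nonzero lattice point of $K$ different from $\pm d_i$ for all $i\in Z$. In particular, $2\le|Y|\le h-2$. Since the system is convex, $\sigma(Y)=\pm d_e$ for some variable $e$, and necessarily $e\notin Z$. After replacing $Y$ by $Z\setminus Y$ if needed, we have $\sigma(Y)=-d_e$.

Flipping $Y\cup\{e\}$ now gives a feasible bitstring. Its distances from $z$ and $z'$ are $h_1=|Y|+1$ and $h_2=h-|Y|+1$. Both lie between $3$ and $h-1$, so $(h_1-2)+(h_2-2)=h-2$ exchanges suffice. ∎

### 2. Finding a variable to borrow

**Lemma C.1.** *Let $(d_i)_{i\in Z}$ be a minimal family in $K$ with $|Z|>\mu$, and let $D$ be its set of values. Then some $Y\subset Z$ has $\sigma(Y)\in K$ and $\sigma(Y)\notin\{0\}\cup D\cup(-D)$.*

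*Proof.* Suppose not. By minimality, every nonempty proper $Y\subset Z$ then satisfies
$$\|\sigma(Y)\|\le1\quad\Longrightarrow\quad\sigma(Y)\in D\cup(-D). \tag{C1}$$
Let $T=\{a\in D:\|a\|\le1/2\}$. For each $a\in D$, fix an index $e(a)\in Z$ with $d_{e(a)}=a$. Note that $0\notin D$.

*Step 1: $T$ is large.* Order $Z$ by the Steinitz lemma. The $|Z|$ partial sums of lengths $0,\dots,|Z|-1$ lie in $tK$ and are distinct by minimality. By (C1), two of them within distance $1/2$ differ by an element of $T\cup(-T)$. So each has at most $2|T|$ others within distance $1/2$.

A greedy choice gives at least $|Z|/(2|T|+1)$ partial sums with pairwise distances above $1/2$. The packing bound yields $|Z|\le(2|T|+1)q$, and hence
$$|T|>8R\ln R. \tag{C2}$$

*Step 2: pairs with equal differences.* Fix $u\in T$ and let $a\in T\setminus\{u,-2u,-u/2\}$. By (C1) for $Y=\{e(u),e(a)\}$, one of $\pm(u+a)$ lies in $D$. The vector $-(u+a)$ differs from both $u$ and $a$. If it were in $D$, three distinct indices would have zero sum, contrary to minimality. Hence $a+u\in D$.

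The arcs $e(a)\to e(a+u)$ form disjoint directed paths. We can therefore choose a set $\Pi_u$ of at least $(|T|-3)/2$ arcs with no common endpoints.

Say that $Y$ *splits* $\Pi_u$ if it contains the tail but not the head of one arc, and the head but not the tail of another. We claim that
$$Y\text{ splits }\Pi_u\quad\Longrightarrow\quad\sigma(Y)\ne\pm u. \tag{C3}$$
If $\sigma(Y)=-u$, replace the tail of the first arc by its head. This gives a nonempty proper zero-sum subset of $Z$, which is impossible. If $\sigma(Y)=u$, apply the same argument to $Z\setminus Y$ and the second arc.

*Step 3: a coloring.* Give each index in $Z$ an independent uniform color $(c,j)$, where $1\le c\le2t+2$ and $1\le j\le(2t+2)q$. Let $G_{c,j}$ be the color classes, and put $G_c=\bigcup_jG_{c,j}$.

For every $u\in T$, every $c\ne c'$ and every $j$, we require two arcs in $\Pi_u$: one from $G_{c,j}$ to $G_{c'}$, and one from $G_{c'}$ to $G_{c,j}$. This is at most $2|T|R$ requirements. A given arc meets a given requirement with probability $1/R$, independently of the other arcs in $\Pi_u$. The probability that some requirement fails is thus at most
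$$2|T|R\,e^{-(|T|-3)/(2R)}\le 17R^{-2}\ln R<1 .$$
Here we used (C2), the bound $R\ge320$, and the fact that $xe^{-x/(2R)}$ decreases for $x\ge2R$.

Fix a coloring that meets all requirements. All its classes are nonempty. Any set that contains $G_{c,j}$ and is disjoint from $G_{c'}$, with $c\neq c'$, splits every $\Pi_u$.

*Step 4: a forbidden subsum.* We use the terms *balanced* and *full* defined before Lemma C.2 below. Apply that lemma to $Z$, with all weights $1$ and the $2t+2$ sets $G_c$. It gives a balanced set $X_0$ and colors $c\neq c'$ such that $G_c$ is full in $X_0$ and $G_{c'}\cap X_0=\emptyset$.

The $(2t+2)q$ classes $G_{c,j}$ are then full in $X_0$. Apply the lemma $q$ more times, each time with those classes that have remained full. At most $2t+1$ classes are lost in each application, so at least $t+1$ are always available. We obtain balanced sets
$$X_0\supset X_1\supset\dots\supset X_q$$
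in which each difference $X_{l-1}\setminus X_l$ contains a whole class $G_{c,j}$.

The $q+1$ points $\sigma(X_l)$ lie in $tK$. By the packing bound, there are $l<l'$ such that $Y=X_l\setminus X_{l'}$ has $\|\sigma(Y)\|\le1/2$. This $Y$ contains some $G_{c,j}$ and is disjoint from $G_{c'}$. It is therefore nonempty and proper, so (C1) gives $\sigma(Y)=\pm u$ for some $u\in T$. But $Y$ splits $\Pi_u$, contradicting (C3). ∎

The remaining lemma adapts the vertex argument of Grinberg and Sevastyanov [13] so that a prescribed group of vectors is removed at once. A set $X\subseteq Z$ with weights $y\in(0,1]^X$ is *balanced* if $\sum_{i\in X}y_id_i=0$ and at most $t$ weights are less than $1$. In that case
$$\|\sigma(X)\|=\Big\|\sum_{i\in X}(1-y_i)d_i\Big\|\le t .$$
A nonempty subset of $X$ is *full* if all its weights equal $1$.

**Lemma C.2.** *Let $X$ be balanced, and let $H_1,\dots,H_g$ be disjoint full subsets with $g\ge t+1$. There is a balanced set $X'\subseteq X$ that is disjoint from at least one $H_j$, and in which all but at most $2t+1$ of the $H_j$ are full.*

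*Proof.* Consider the vectors $y'\in[0,1]^X$ that take a constant value $\eta_j$ on each $H_j$ and satisfy
$$\sum_iy'_id_i=0,\qquad\sum_j(1-\eta_j)=t+1 .$$
They form a polytope, which is nonempty because it contains $(1-(t+1)/g)\,y$. Its coordinates are the $\eta_j$ and the entries outside the sets $H_j$. Choose a vertex. Since there are $t+1$ equations, at most $t+1$ of its coordinates lie strictly between $0$ and $1$.

The fractional $\eta_j$ contribute less than $t+1$ to the second equation, so some $\eta_j$ is zero. If no $\eta_j$ is fractional, exactly $t+1$ of them are zero. Otherwise at most $t$ are zero and at most $t+1$ are fractional. In both cases at most $2t+1$ differ from $1$.

Now fix all entries of $y'$ that equal $0$ or $1$. Let the others vary independently in $[0,1]$, subject only to $\sum_iy'_id_i=0$. A vertex of this second polytope has at most $t$ fractional entries. Its support, with these weights, is the required set $X'$. ∎

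## Appendix D: Proof of the lower bound in Theorem III.4

Put $r=t-2\ge9$, so that $r!/(6\cdot2^r)\ge r^2$. By Bertrand's postulate there is a prime $p$ with
$$\frac{r!}{6\cdot2^r}\le p\le\frac{r!}{3\cdot2^r}.$$
We construct a convex system of locality at least $p^2$.

### 1. A lattice with few short vectors

We use a counting argument of Minkowski–Hlawka type. Since $p\ge r^2$, the number of $w\in\mathbb Z^r$ with $\|w\|_1\le p$ is at most
$$2^r\binom{p+r}{r}\le\frac{e\,2^rp^r}{r!}<p^{r-1}.$$
The space $\mathbb F_p^r$ has at least $p^{r-1}$ lines through the origin. So some line contains no nonzero residue of such a $w$. Let $\Lambda$ consist of all $w/p$ with $w\in\mathbb Z^r$ reducing into this line. Then $\Lambda$ contains $\mathbb Z^r$ with index $p$, and every point of $\Lambda\setminus\mathbb Z^r$ has $\ell_1$ norm greater than $1$.

Choose $v\in\Lambda\setminus\mathbb Z^r$ of least $\ell_1$ norm. Its entries have absolute value at most $1/2$, since otherwise subtracting an integer vector would shorten it. After reflecting coordinates, we may assume $0\le v_i\le1/2$.

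We claim that if $x=\alpha v+y$ is a nonzero point of $\Lambda$ with $|\alpha|+\|y\|_1\le1$, then
$$|\alpha|=1,\qquad\text{or}\qquad\alpha=0\ \text{ and }\ y=\pm e_i\ \text{ for some } i. \tag{D1}$$
If $x\notin\mathbb Z^r$, then $\|v\|_1\le\|x\|_1\le|\alpha|\,\|v\|_1+1-|\alpha|$, which forces $|\alpha|=1$ because $\|v\|_1>1$. If $x\in\mathbb Z^r$, then $1\le\|x\|_\infty\le1-|\alpha|/2$, which forces $\alpha=0$ and hence $y=\pm e_i$.

### 2. The system

We work in the lattice $\Lambda\times\mathbb Z\times\mathbb Z$, which a choice of basis identifies with $\mathbb Z^t$. Put $m=p-1$ and take the following columns.

| Column | Number of copies |
|---|---|
| $(v,0,-m)$ | $p$ |
| $(-e_i,0,0)$ for $1\le i\le r$ | $\max(1,pv_i)$ |
| $(0,1,0)$ and $(0,-1,1)$ | $p(p-1)/2$ each |
| $(0,0,\kappa)$ for $1\le\kappa\le m$ | $1$ each |

Let $K$ be the convex hull of the columns and their negatives. Every point of $K$ has the form
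$$\alpha(v,0,-m)+(y,0,0)+\beta(0,1,0)+\gamma(0,-1,1)+\delta(0,0,m)$$
with $|\alpha|+\|y\|_1+|\beta|+|\gamma|+|\delta|\le1$. Suppose that it is a lattice point. There are three cases.

- If its first component is nonzero, (D1) shows that it is a column up to sign.
- If its second component $\beta-\gamma$ is nonzero, then $|\beta|+|\gamma|=1$ and the other coefficients vanish. The third component $\gamma$ is an integer, so the point is again a column up to sign.
- If both components vanish, the point is $(0,0,\kappa)$ with $|\kappa|\le m$.

The system is therefore convex.

### 3. The feasible set for $b=0$

Suppose a feasible bitstring chooses $a$ copies of $(v,0,-m)$. The first component requires $av\in\mathbb Z^r$, so $a=0$ or $a=p$.

If $a=0$, the first component excludes the columns $(-e_i,0,0)$. The third component excludes $(0,-1,1)$ and all $(0,0,\kappa)$. The second then excludes $(0,1,0)$, so the bitstring is zero.

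If $a=p$, the remaining columns must contribute $pm$ to the third component. The largest possible contribution is
$$\frac{p(p-1)}2+\frac{m(m+1)}2=pm .$$
So every copy of $(0,-1,1)$ and every $(0,0,\kappa)$ is chosen. The second component then forces every copy of $(0,1,0)$. Choosing $pv_i$ copies of each $(-e_i,0,0)$ completes a feasible bitstring.

Thus $V^{(0)}$ contains a nonzero bitstring, and every nonzero one has at least $p+p(p-1)=p^2$ ones. An exchange on fewer than $p^2$ qubits cannot leave the zero bitstring, which proves (3). The final assertion of Theorem III.4 follows from (2), (3) and Stirling's formula. ∎
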